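\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bbE}{\mathbb E}\newcommand{\bbP}{\mathbb P}\newcommand{\bbR}{\mathbb R}
\newcommand{\bbT}{\mathbb T}\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cP}{\mathcal P}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\td}{\theta^\dagger}\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Critical Data Weight for Nonlinear Learning and Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring the data misfit in a negative Sobolev norm suppresses high-frequency noise. For a linear model that is diagonal in the Fourier basis this costs no accuracy, however weak the norm. We determine what it costs for nonlinear models. If the model smooths by $\zeta$ derivatives, the data weight has order $\alpha>d/2$, and the white noise has level $\sigma$, there is a critical frequency $\sigma^{-1/(2\alpha+2\zeta)}$. Below it, the weighted least-squares solution agrees with its linearization and is found by gradient descent. Above it, the curvature of the model turns low-frequency noise into spurious oscillations. For a class that includes nonlinear sensors and conductivity imaging from interior currents, the minimax exponent over $H^s$, $s>\zeta+d/2$, is attained if and only if $\alpha\le(s-\zeta)/2+d/4$. Beyond this value no weight or penalty on the sizes of the Fourier coefficients restores it. This answers, for gradient descent, a question of Engquist, Ren and Yang on the validity of their linear theory for non-convex problems.
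\end{abstract}

\section{Introduction}

Given noisy observations
\begin{equation}\label{EQ:Model}
 y=F(\td)+\sigma\xi
\end{equation}
of an $\bbR^m$-valued field on the torus $\bbT^d=[0,2\pi]^d$, we want to recover the real function $\td(x)=\sum_{k\in\bbZ^d}\td_ke^{\mathrm ik\cdot x}$. The map $F$ is nonlinear and smooths by $\zeta\ge0$ derivatives, and $\xi$ is Gaussian white noise. A data set of $N$ noisy samples corresponds to $\sigma\sim N^{-1/2}$.

Let $\Lambda$ multiply the $k$-th Fourier coefficient by $t_k=1+|k|$, and let $V_p$ be the space of real trigonometric polynomials with frequencies $t_k\le p$. We study the two-sided weighted scheme
\begin{equation}\label{EQ:WLS}
 \wh\theta_p=\Lambda^{-\beta}\wh w,\qquad \wh w\in\mathop{\rm arg\,min}_{w\in V_p}\big\|\Lambda^{-\alpha}\big(F(\Lambda^{-\beta}w)-y\big)\big\|_{L^2}^2,
\end{equation}
and its generalization error $\cE_\alpha(p,\sigma)=\bbE\|\wh\theta_p-\td\|_{L^2}^2$. The data weight $\Lambda^{-\alpha}$ makes the misfit an $H^{-\alpha}$ norm. We always take $\alpha>d/2$, the range in which the weighted noise has finite norm. The parameter weight $\Lambda^{-\beta}$ does not move the minimizer, but it changes the iteration used to find it.

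If $F$ is a linear Fourier multiplier of size $t_k^{-\zeta}$, the modes decouple and $\wh\theta_p$ does not depend on $\alpha$. For $\td\in H^s$ one obtains
\begin{equation}\label{EQ:Linear}
 \cE_\alpha(p,\sigma)\lesssim p^{-2s}+\sigma^2p^{2\zeta+d},
\end{equation}
and the best $p$ gives the minimax rate $\sigma^{2s/(s+\zeta+d/2)}$. The linear theory thus suggests that $\alpha$ may be chosen for computational reasons alone.

\medskip\noindent\textbf{Previous work on weighted optimization and nonlinear inversion.}
\citet[Theorem 3.1]{ERY20} bound the error of a linear inversion by a multiple of $p^{-s}+p^{\alpha+\zeta}\|\sigma\xi\|_{H^{-\alpha}}$ and conclude that weak norms reduce resolution. For white noise, \eqref{EQ:Linear} shows that this bound is pessimistic. \citet{ERY22} analyze~\eqref{EQ:WLS} for linear feature regression. In their concluding section they call for a rigorous theory for nonlinear $F$, and ask whether the theory obtained by linearization survives an iterative optimization.

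Nonlinear regularization theory mostly sees the noise only through its norm. This is so for projection methods \citep{Kaltenbacher00}, Landweber iteration \citep{HNS95}, and stochastic descent \citep{JZZ20,Jin26}. Statistical rates are known for unweighted losses \citep{NGW20,AMH24}. As far as we know, no earlier result determines how the statistical rate of a nonlinear problem depends on the data weight.

We use several older ideas. The product of residual and curvature is known to govern nonlinear least squares \citep{BW80,Chavent09}. That oscillating coefficients leave a trace in weak limits underlies relaxation in impedance imaging \citep{KV87} and small-amplitude homogenization \citep{Tartar90}. Our upper bounds use the inverse inequalities of \citet{Natterer77}, the monotonicity argument of \citet{HNS95}, and interpolation of a Taylor remainder as in \citet{SU09}.

\medskip\noindent\textbf{Main contributions.}
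Throughout, put
\[
 a=\alpha+\zeta,\qquad b=\zeta+d/2,\qquad p_c=\sigma^{-1/(2a)} .
\]
First, we prove in Section~\ref{SEC:Below} that the linearized theory is valid for $p\ll p_c$. The global minimizer agrees with its linearization up to a small relative error, and gradient descent converges to it from a neighborhood independent of $p$ and $\sigma$.

Second, we prove in Section~\ref{SEC:Above} that this range is sharp. When $p$ crosses $p_c$, the error of a curved model jumps by a power of $\sigma$. For a quadratic model we find the exact asymptotics beyond the jump.

Third, we prove in Section~\ref{SEC:Rates} that for curved translation-invariant models and $a<s$, the best error of~\eqref{EQ:WLS} over a fixed small ball of $H^s$ is
\begin{equation}\label{EQ:Main}
 \sigma^{\frac{2s}{\max\{s+b,\,2a\}}+o(1)} .
\end{equation}
The lower bound persists under a wide class of penalties and, for uniformly curved models, under early stopping with any parameter weight $\beta\ge0$. So the data weight can change the exponent of convergence, and the parameter weight cannot undo the change.

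\section{Weighted least-squares formulation for nonlinear models}
\label{SEC:Setup}

We give $\bbT^d$ unit mass. We write $\|u\|_\tau=\|\Lambda^\tau u\|_{L^2}$ and $\langle\cdot,\cdot\rangle_\tau$ for the norm and inner product of $H^\tau$, and omit the index $\tau=0$. Adjoints and gradients refer to $L^2$. The projection onto the frequencies $t_k\le p$ is $P_p$, and $\|u\|_{\ell^q}$ is the norm of the sequence of Fourier coefficients. Constants $c,C>0$ do not depend on $p$, $\sigma$ or the noise.

Write $F=\Lambda^{-\zeta}G$, where $G$ is defined on an admissible set $\cD$. Put $\eta=\Lambda^\zeta\xi$ and $Z=\|\eta\|_{-a}$. Since $\alpha>d/2$, we have $\bbP(Z>u)\le Ce^{-cu^2}$. We understand $\wh\theta_p$ as a measurable choice of minimizer over $V_p\cap\cD$ of
\[
 J(\theta)=\tfrac12\|r(\theta)\|_{-a}^2,\qquad r(\theta)=G(\theta)-G(\td)-\sigma\eta .
\]
Gradient descent in the variable $w$ of~\eqref{EQ:WLS} reads
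\begin{equation}\label{EQ:GD}
 \theta^{n+1}=\theta^n-\gamma\Lambda^{-2\beta}P_p\nabla J(\theta^n).
\end{equation}
Let $A=G'(\td)$. The \emph{linearized solution} $\wt\theta_p$ minimizes $\|A(\theta-\td)-\sigma\eta\|_{-a}$ over $V_p$.

In Sections~\ref{SEC:Below} and~\ref{SEC:Above} we take $\td\in H^s$ with $s>a$ and use the following assumptions.
\begin{itemize}
\item[({\bf A-I})] $A$ is bounded on $H^\tau$ for $|\tau|\le s$, and $A^*\Lambda^{-2a}A:H^{\tau-a}\to H^{\tau+a}$ is an isomorphism for $0\le\tau\le s-a$.
\item[({\bf A-II})] $\cD$ contains a ball of $H^a$ centered at $\td$ on which $G$ is $C^2$ with values in $H^{-a}$. As a bilinear map $L^2\times L^2\to H^{-a}$, $G''(\theta)$ is bounded on this ball and continuous at $\td$.
\item[({\bf A-III})] $\|\theta-\theta'\|\le C\|P_p(G(\theta)-G(\theta'))\|$ for all $p$ and all $\theta,\theta'\in V_p\cap\cD$.
\end{itemize}

Our main examples are translation invariant. We call $G$ a \emph{Volterra model} if $G(0)$ is a constant vector and
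\[
 G(\theta)=G(0)+\sum_{n\ge1}\ \sum_{k_1,\dots,k_n}g_n(k_1,\dots,k_n)\,\theta_{k_1}\cdots\theta_{k_n}e^{\mathrm i(k_1+\dots+k_n)\cdot x}.
\]
Here the symbols $g_n\in\mathbb C^m$ are symmetric and turn into their conjugates when all arguments change sign. They satisfy $|g_n|\le L^n$ and $\inf_k|g_1(k)|>0$. For such a model we take $\cD=\{\|\theta\|_{\ell^1}\le\rho_0\}$ with a small fixed $\rho_0\le1/(2L)$.

The vectors $g_1(0)$ and $g_2(k,-k)$ are real. For a unit vector $\nu\in\bbR^m$ orthogonal to $g_1(0)$, set
\[
 \kappa_k=\nu\cdot g_2(k,-k).
\]
The model is \emph{curved} if $\inf_{l\ge1}\kappa_{lv}>0$ for some such $\nu$ and some $v\in\bbZ^d\setminus\{0\}$. It is \emph{uniformly curved} if $\inf_k\kappa_k>0$ for some such $\nu$. In a curved model, an oscillation shifts the mean of the data in a way that no constant change of $\theta$ reproduces to first order.

The phase model $(\cos\theta,\sin\theta)$ is uniformly curved. The map from a conductivity to its interior currents is curved. Appendix~\ref{SEC:Applic} verifies these examples and proves the next lemma.

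\begin{lemma}\label{LMMA:Examples}
Let $s>a$. Assumptions {\rm({\bf A-I})--({\bf A-III})} hold in the following cases.
\begin{itemize}
\item[(i)] $G$ is a Volterra model, $\|\td\|_s\le R$, and $\rho_0,R$ are small enough. The constants are uniform in $\td$.
\item[(ii)] $G(\theta)(x)=\Phi(\theta(x))$ with $\Phi\in C^\infty(\bbR;\bbR^m)$ and $\inf\Phi_1'>0$. Here $\cD=H^a$, and $\td\in H^s$ is arbitrary.
\end{itemize}
\end{lemma}

\section{Generalization error below the critical frequency}
\label{SEC:Below}

The critical frequency can be read off the Hessian
\begin{equation}\label{EQ:Hessian}
 J''(\theta)[h,h]=\|G'(\theta)h\|_{-a}^2+\langle r(\theta),G''(\theta)[h,h]\rangle_{-a}.
\end{equation}
For a unit wave $h$ of frequency $p$, the first term at $\td$ has size $p^{-2a}$. The square of the wave has a low-frequency part, which the weight does not damp, so the second term can have size $\sigma$. We begin with the regime in which the first term dominates. The proof is in Appendix~\ref{SUBSEC:Below}.

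\begin{theorem}[Training below the critical frequency]\label{THM:Below}
Assume {\rm({\bf A-I})--({\bf A-III})}. There are $c,C,\rho,\gamma_0>0$ such that the following holds for every $p$ and every noise realization with
\[
 \eps:=\sigma Zp^{2a}+p^{a-s}\le c .
\]
\begin{itemize}
\item[(i)] $J$ has a unique minimizer $\wh\theta_p$ over $V_p\cap\cD$, and
\begin{equation}\label{EQ:Compare}
 \|\wh\theta_p-\td\|\le C(p^{-s}+\sigma Zp^a),\qquad \|\wh\theta_p-\wt\theta_p\|\le C\eps\,\|\wt\theta_p-\td\| .
\end{equation}
\item[(ii)] If $a\le\beta\le s$ and $0<\gamma\le\gamma_0$, then~\eqref{EQ:GD} converges to $\wh\theta_p$ from every $\theta^0\in V_p$ with $\|\theta^0-\td\|_\beta\le\rho/2$.
\end{itemize}
Moreover, for all $p\geq 2$,
\begin{equation}\label{EQ:LinErr}
 \bbE\|\wt\theta_p-\td\|^2\le C\big[(1+\sigma^2p^{4a})p^{-2s}+\sigma^2p^{2b}\big],
\end{equation}
with an additional factor $\log p$ in the last term if $2a=s+b$. The constants depend only on the exponents, $d$, $m$, the constants in the assumptions, and a bound for $\|\td\|_s$.
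\end{theorem}

The first bound in~\eqref{EQ:Compare} is the nonlinear counterpart of the estimate of \citet{ERY20}. Its optimal cutoff $\sigma^{-1/(s+a)}$ lies below $p_c$, so that estimate survives the nonlinearity. The second bound is stronger: with~\eqref{EQ:LinErr}, it carries the statistical error~\eqref{EQ:Linear} over to the nonlinear problem for $1\ll p\ll p_c$.

\section{Generalization error above the critical frequency}
\label{SEC:Above}

Call $\Gamma\in H^{-a}$ a \emph{curvature vector} at $\td$ if there are $h_p\in V_p$ such that
\[
 \|h_p\|\le C,\qquad\|h_p\|_{-a}\le Cp^{-a},\qquad G''(\td)[h_p,h_p]\to\Gamma\ \text{ in }H^{-a}\text{ as }p\to\infty.
\]
Let $\Gamma^\perp$ be its component orthogonal to $A(H^{-a})$ in $H^{-a}$. For a pointwise model $\Phi(\theta)$ one can take $\Gamma=\Phi''(\td)$. Then $\Gamma^\perp\ne0$ as soon as the curve $\Phi$ has nonzero curvature at one value of $\td$. The next two theorems are proved in Appendix~\ref{SUBSEC:Above}.

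\begin{theorem}[Training above the critical frequency: instability]\label{THM:Above}
Assume {\rm({\bf A-I})--({\bf A-II})}, and let $\Gamma$ be a curvature vector with $\Gamma^\perp\neq0$. Fix a noise realization with $\langle\eta,\Gamma^\perp\rangle_{-a}>0$, an event of probability $1/2$. If $\sigma\to0$ and $p/p_c\to\infty$, then any local minimizers $\theta$ of $J$ over $V_p\cap\cD$ satisfy
\[
 \liminf p^a\|\theta-\td\|>0 .
\]
\end{theorem}

Take $p=p_c\log(1/\sigma)$. Up to logarithms, \eqref{EQ:LinErr} predicts a squared error of at most $\sigma^{s/a}+\sigma^{2-b/a}$, and both exponents exceed one. On the event in Theorem~\ref{THM:Above}, the true squared error is at least $\sigma^{1+o(1)}$. In the simplest curved model we can describe the global minimizer completely.

\begin{theorem}[Training above the critical frequency: exact error]\label{THM:Exact}
Let $G(\theta)=(\theta,\theta^2/2)$ and $\cD=H^a$, and let $\td\in H^s$ with $s>a$. Let $(h_*,\mu_*)$ minimize $\|(h,\td h+\mu)-\eta\|_{-a}$ over $h\in H^{-a}$ and nonnegative measures $\mu$. If $\sigma\to0$ and $p/p_c\to\infty$, then almost surely
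\[
 \frac{\wh\theta_p-\td}{\sigma}\to h_*,\qquad\frac{(\wh\theta_p-\td)^2}{2\sigma}\to\mu_*\qquad\text{in }H^{-a},
\]
and $\cE_\alpha(p,\sigma)/\sigma\to2\,\bbE\mu_*(\bbT^d)\in(0,\infty)$.
\end{theorem}

The minimizer therefore adds oscillations of $L^2$ size $\sqrt\sigma$ to the target, and their local energy fits part of the noise. As a function of $p$, the error jumps near $p_c$ and then stays on a plateau, however large $p$ becomes.

\section{Extension to penalized and early-stopped training}
\label{SEC:Rates}

One might hope to remove the oscillations by a penalty or by early stopping and still resolve frequencies above $p_c$. Noise of the opposite sign prevents this. It makes the second term of~\eqref{EQ:Hessian} act as a ridge penalty of strength $\sigma$, which erases those frequencies.

We consider two families of estimators for a Volterra model.
\begin{itemize}
\item[({\bf E-I})] All $\theta\in\cD$ with $J(\theta)\le J(0)$ and $\mathrm{Re}\,(\overline{\theta_k}\,\nabla J(\theta)_k)\le0$ for every $k$.
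\item[({\bf E-II})] All iterates of $\theta_k^{n+1}=\theta_k^n-\gamma_k^n\nabla J(\theta^n)_k$ with $\theta^0=0$ and arbitrary steps $0\le\gamma_k^n=\gamma_{-k}^n\le\gamma_0$, where $\gamma_0$ is a small constant.
\end{itemize}
Family ({\bf E-I}) contains every minimizer over $V_p\cap\cD$ of $J$ plus a penalty that is nondecreasing in each $|\theta_k|$. Indeed, shrinking the pair $\theta_{\pm k}$ is admissible and does not increase the penalty. This covers $\wh\theta_p$, Tikhonov penalties of any order, weighted $\ell^1$ penalties, and Sobolev norm constraints. Family ({\bf E-II}) covers~\eqref{EQ:GD} for every $\beta\ge0$, frequency continuation, and random block-coordinate descent. All tuning parameters and stopping times may depend on the data, and even on $\td$.

The results of this section are proved in Appendices~\ref{SUBSEC:Lower} and~\ref{SUBSEC:Critical}.

\begin{theorem}[Error bounds for regularized training]\label{THM:Lower}
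Let $G$ be a curved Volterra model, $0<R\le1$, $s>b$ and $2a>s+b$. There is $c>0$ such that for all small $\sigma$ there is a target with $\|\td\|_s\le R$ for which, with probability at least $c$,
\[
 \|\theta-\td\|^2\ge c\,\sigma^{s/\min\{a,s\}}\qquad\text{for all $\theta$ in {\rm({\bf E-I})}.}
\]
If $G$ is uniformly curved, the same statement holds for {\rm({\bf E-II})}.
\end{theorem}

Together with Theorem~\ref{THM:Below} this gives our main result. Define
\[
 \cE_\alpha^*(\sigma)=\inf_p\ \sup_{\|\td\|_s\le R}\cE_\alpha(p,\sigma).
\]

\begin{theorem}[Critical data weight]\label{THM:Critical}
Let $G$ be a curved Volterra model, $s>\zeta+d/2$ and $\alpha>d/2$, and let $\rho_0,R$ be small enough. The minimax risk over all estimators has order $\sigma^{2s/(s+\zeta+d/2)}$. If $\alpha<s-\zeta$, then
\[
 \lim_{\sigma\to0}\frac{\log\cE_\alpha^*(\sigma)}{\log\sigma}=\frac{2s}{\max\{s+\zeta+d/2,\ 2(\alpha+\zeta)\}} .
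\]
If $\alpha\ge s-\zeta$, then $\cE_\alpha^*(\sigma)\ge c\sigma$ for small $\sigma$. Hence~\eqref{EQ:WLS} attains the minimax exponent if and only if
\[
 \alpha\le\alpha^*:=\frac{s-\zeta}{2}+\frac d4 .
\]
\end{theorem}

We make three observations. First, the singular values of the Jacobian do not reveal the threshold. By~\eqref{EQ:Sob} below, $\|F'(\theta)h\|\asymp\|h\|_{-\zeta}$ throughout the ball, exactly as for a linear model.

Second, the theorem shows that a data weight can be necessary. Suppose the noise is $\sigma\Lambda^{-\chi}\xi$ with $d/2<\chi\le\zeta$. After whitening, \emph{unweighted} least squares becomes~\eqref{EQ:WLS} with $(\zeta,\alpha)$ replaced by $(\zeta-\chi,\chi)$. It is therefore polynomially suboptimal whenever $|s-\zeta|<\chi-d/2$, whichever of the penalties above is added. A data weight that amplifies high frequencies restores the minimax rate.

Third, the loss requires noise that the linearized model cannot fit. It disappears when there is a single data channel, even though the model is nonlinear.

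\begin{proposition}[Formally determined models]\label{PROP:Flat}
Let $G$ be a Volterra model with $m=1$, let $d/2<\alpha<s-\zeta$, and let $\|\td\|_s\le R$ with $\rho_0,R$ small enough. For $p=c\sigma^{-1/(s+b)}$ with $c$ small, $\|\wh\theta_p-\td\|\le C\sigma^{s/(s+b)}$ with probability tending to one.
\end{proposition}

\section{Concluding remarks}

The linear theory of weighted optimization extends to nonlinear models up to the frequency $p_c=\sigma^{-1/(2\alpha+2\zeta)}$, and for curved models it extends no further. In practice, $\alpha$ should be lowered before training reaches frequencies where the Gauss--Newton part of the Hessian is smaller than the noise level times the curvature.

Some cases are not settled here. For $\alpha\ge s-\zeta$ we prove that the minimax rate is lost, but we do not determine the exact exponent. We do not locate the threshold when $s\le\zeta+d/2$. The lower bound for early stopping requires uniform curvature, so it does not cover the conductivity example. Finally, we do not analyze the additional noise created by subsampling the data in stochastic gradient descent.

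\appendix
\section{Proof of main results}

We use the following standard facts. Since $a>d/2$,
\[
 \|u\|_{\ell^1}\le C\|u\|_a,\qquad\|u\|_{-a}\le C\|u\|_{\ell^\infty}\le C\|u\|_{L^1}.
\]
For $s>d/2$ and $|\tau|\le s$ we have $\|uv\|_\tau\le C\|u\|_s\|v\|_\tau$. For $h\in V_p$ and $\tau'\ge\tau$ we have the inverse inequality $\|h\|_{\tau'}\le p^{\tau'-\tau}\|h\|_\tau$. We write
\[
 e=\theta-\td,\qquad\theta^\circ=P_p\td,\qquad\delta=\sigma Z+p^{-s-a},
\]
so that $\eps=p^{2a}\delta$. The dot product on $\mathbb C^m$ is bilinear.

\subsection{Two preliminary lemmas}

\begin{lemma}\label{LMMA:Local}
Assume {\rm({\bf A-I})--({\bf A-II})}. There are $\rho,C_1>0$ such that, whenever $\|\theta^\circ-\td\|_a\le\rho/2$, the following hold on $B=\{\|e\|_a\le\rho\}$:
\begin{gather}
 \|(G'(\theta)-A)h\|_{-a}\le C\|e\|\,\|h\|,\qquad\|G(\theta)-G(\td)-Ae\|_{-a}\le C\|e\|^2,\label{EQ:Taylor}\\
 \|G(\theta)-G(\td)\|_{-a}\asymp\|e\|_{-a},\qquad\|r(\theta^\circ)\|_{-a}\le C_1\delta,\label{EQ:Stab}\\
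 \langle\nabla J(\theta),\theta-\theta^\circ\rangle\ge\tfrac14\|r(\theta)\|_{-a}^2\quad\text{if }\theta\in V_p\text{ and }\|r(\theta)\|_{-a}\ge C_1\delta.\label{EQ:Mono}
\end{gather}
\end{lemma}
\begin{proof}
Taylor's formula and ({\bf A-II}) give~\eqref{EQ:Taylor}. The case $\tau=0$ of ({\bf A-I}) gives $\|Ah\|_{-a}\asymp\|h\|_{-a}$. On $B$ we have $\|e\|^2\le\|e\|_a\|e\|_{-a}\le\rho\|e\|_{-a}$, so the first claim in~\eqref{EQ:Stab} holds for small $\rho$. The second follows from $\|\theta^\circ-\td\|_{-a}\le Cp^{-s-a}$.

If $\theta\in V_p$, then $\theta-\theta^\circ=P_pe$. Expanding at $\theta$ gives
\[
 \|G'(\theta)(\theta-\theta^\circ)-r(\theta)+r(\theta^\circ)\|_{-a}\le C\|e\|^2\le C\rho\big(\|r(\theta)\|_{-a}+\delta\big).
\]
For small $\rho$, the left side of~\eqref{EQ:Mono} is therefore at least $\|r(\theta)\|_{-a}(\frac12\|r(\theta)\|_{-a}-C\delta)$. It remains to take $C_1$ large.
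\end{proof}

For a function $u$, let $u^\sharp$ be the sequence $(|u_k|)_k$. For a Volterra model and $\theta\in\cD$, put $Q(\theta)=G(\theta)-G(0)-G'(0)\theta$ and
\[
 \Omega'=\sum_{n\ge1}(n+1)L^{n+1}(\theta^\sharp)^{*n},\qquad\Omega''=\sum_{n\ge2}(n+1)L^{n+1}(\theta^\sharp)^{*n},
\]
where $*$ denotes convolution on $\bbZ^d$. Both sequences are even.

\begin{lemma}\label{LMMA:Volterra}
Let $G$ be a Volterra model and $\theta\in\cD$. Then
\begin{gather}
 \|(G'(\theta)-G'(0))h\|\le C\|\theta\|_{\ell^1}\|h\|,\qquad\|Q(\theta)\|_{\ell^\infty}\le C\|\theta\|^2,\label{EQ:First}\\
 \|G''(\theta)[h,h']\|_{\ell^\infty}\le C\|h\|\|h'\|,\qquad\|G'''(\theta)[h,h',h'']\|_{\ell^\infty}\le C\|h\|\|h'\|\|h''\|_{\ell^1}.\label{EQ:Second}
\end{gather}
If $s>d/2$ and $\|\theta\|_s$ is small, then
\begin{equation}\label{EQ:Sob}
 \|(G'(\theta)-G'(0))h\|_\tau\le C\|\theta\|_s\|h\|_\tau,\qquad|\tau|\le s .
\end{equation}
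If $\nu\perp g_1(0)$ is a unit vector, $M>0$, and $\Lambda^{-2a}r(\theta)=M\sigma\nu+z$, then for every $j\in\bbZ^d$
\begin{equation}\label{EQ:Grad}
 \big|\nabla J(\theta)_j-2M\sigma\kappa_j\theta_j-\overline{g_1(j)}\cdot z_j\big|\le M\sigma\,\Omega''_j+(\Omega'*z^\sharp)_j .
\end{equation}
\end{lemma}
\begin{proof}
Termwise differentiation gives
\[
 \big(G^{(i)}(\theta)[h^1,\dots,h^i]\big)^\sharp\le\Big(\sum_{n\ge0}\frac{(n+i)!}{n!}L^{n+i}(\theta^\sharp)^{*n}\Big)*(h^1)^\sharp*\dots*(h^i)^\sharp .
\]
The sum in parentheses is bounded in $\ell^1$ because $L\|\theta\|_{\ell^1}\le1/2$. Young's inequality and Taylor's formula give~\eqref{EQ:First} and~\eqref{EQ:Second}.

In the Fourier basis, the $(i,j)$ entry of $G'(\theta)-G'(0)$ is bounded by $\Omega'_{i-j}$. By the algebra property, the function with coefficients $\Omega'$ has $H^s$ norm at most $C\|\theta\|_s$. The product estimate now gives~\eqref{EQ:Sob}.

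The same entry differs from $2g_2(i-j,j)\theta_{i-j}$ by at most $\Omega''_{i-j}$. Insert these two entrywise bounds in $\nabla J(\theta)=G'(\theta)^*(M\sigma\nu+z)$ and use $G'(0)^*\nu=0$. This gives~\eqref{EQ:Grad}.
\end{proof}

\subsection{Proof of Theorem~\ref{THM:Below}}
\label{SUBSEC:Below}

\begin{proof}
\emph{Localization.} For small $\eps$, Lemma~\ref{LMMA:Local} applies. The set
\[
 S=\{\theta\in V_p\cap\cD:\|r(\theta)\|_{-a}\le C_1\delta\}
\]
contains $\theta^\circ$. On $S$, ({\bf A-III}) and the inverse inequality give $\|\theta-\theta^\circ\|\le Cp^a\delta$. Adding the tail of $\td$, we get
\begin{equation}\label{EQ:Apriori}
 \|e\|\le Cp^a\delta,\qquad\|e\|_a\le C\eps .
\end{equation}
Thus $S$ is compact and lies in the interior of $B$. So $J$ has a global minimizer, it is a critical point on $V_p$, and it satisfies the first bound in~\eqref{EQ:Compare}.

By~\eqref{EQ:Stab}, $S$ lies in a convex set $S'=\{\theta\in V_p:\|e\|_{-a}\le C_2\delta\}$. On $S'$ the inverse inequality again gives~\eqref{EQ:Apriori}, and $\|r(\theta)\|_{-a}\le C\delta$. For $\theta\in S'$ and $h\in V_p$ it follows that
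\[
 \|(G'(\theta)-A)h\|_{-a}\le C\eps\|h\|_{-a},\qquad|\langle r(\theta),G''(\theta)[h,h]\rangle_{-a}|\le C\delta\|h\|^2\le C\eps\|h\|_{-a}^2 .
\]
By~\eqref{EQ:Hessian}, $J$ is strongly convex on $S'$. Hence $\wh\theta_p$ is its only critical point there.

\emph{Comparison.} Let $\theta=\wh\theta_p$ and $h\in V_p$. The optimality conditions for $\wh\theta_p$ and $\wt\theta_p$ give
\[
 \langle A(\wh\theta_p-\wt\theta_p),Ah\rangle_{-a}=\langle r(\theta),(A-G'(\theta))h\rangle_{-a}-\langle G(\theta)-G(\td)-Ae,Ah\rangle_{-a}.
\]
By~\eqref{EQ:Taylor} and~\eqref{EQ:Apriori}, the right side is at most $Cp^a\delta\|e\|\|h\|_{-a}$. Take $h=\wh\theta_p-\wt\theta_p$. Then $\|h\|\le p^a\|h\|_{-a}\le C\eps\|e\|$. Since $\|e\|\le\|h\|+\|\wt\theta_p-\td\|$, this proves (i).

\emph{Gradient descent.} On $B$ we have $\|\nabla J(\theta)\|\le C\|r(\theta)\|_{-a}$ and $J''(\theta)[h,h]\le C\|h\|^2$. If $\theta^n\in B\setminus S$ and $\gamma_0$ is small, \eqref{EQ:Mono} gives
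\[
 \|\theta^{n+1}-\theta^\circ\|_\beta^2\le\|\theta^n-\theta^\circ\|_\beta^2-(\tfrac\gamma2-C\gamma^2)\|r(\theta^n)\|_{-a}^2\le\|\theta^n-\theta^\circ\|_\beta^2-\tfrac\gamma4C_1^2\delta^2 .
\]
Since $\beta\ge a$ and $\|\theta^0-\theta^\circ\|_\beta\le\rho/2$, the iterates stay in $B$ and reach $S$ after finitely many steps.

A step from $S$ has $H^a$ length at most $C\gamma\delta$, so it stays in $B$. By the Hessian bound it lowers $J$ by at least $\frac\gamma2\|\Lambda^{-\beta}P_p\nabla J(\theta^n)\|^2$. Hence the iterates remain in $S$, and all their limit points are critical. This proves (ii).

\emph{The linearized error.} Let $Tu$ minimize $\|Ah-u\|_{-a}$ over $h\in V_p$, and let $0\le\tau\le\min\{a,s-a\}$. By ({\bf A-I}), the function $f=(A^*\Lambda^{-2a}A)^{-1}A^*\Lambda^{-2a}u$ satisfies $\|f\|_{\tau-a}\le C\|u\|_{\tau-a}$. Also, $Tu$ is the orthogonal projection of $f$ onto $V_p$ for the norm $\|A\cdot\|_{-a}$. Therefore
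\[
 \|Tu\|\le\|P_pf\|+p^a\|Tu-P_pf\|_{-a}\le\|P_pf\|+Cp^a\|f-P_pf\|_{-a}\le Cp^{a-\tau}\|u\|_{\tau-a}.
\]
Now $\wt\theta_p=\theta^\circ+T(A(\td-\theta^\circ)+\sigma\eta)$. Apply the last bound with the largest $\tau$ to $P_p\eta$, and with $\tau=0$ to the other terms. With $q=\max\{2a-s,0\}$,
\[
 \|\wt\theta_p-\td\|\le C\big(p^{-s}+\sigma p^q\|P_p\eta\|_{-q}+\sigma p^a\|\eta-P_p\eta\|_{-a}\big).
\]
We have $\bbE|\eta_k|^2=mt_k^{2\zeta}$, so $p^{2a}\bbE\|\eta-P_p\eta\|_{-a}^2\le Cp^{2b}$. The quantity $p^{2q}\bbE\|P_p\eta\|_{-q}^2$ is at most $Cp^{2b}$, $Cp^{2b}\log p$ or $Cp^{4a-2s}$, according as $q<b$, $q=b$ or $q>b$. This proves~\eqref{EQ:LinErr}.
\end{proof}

\subsection{Proofs of Theorems~\ref{THM:Above} and~\ref{THM:Exact}}
\label{SUBSEC:Above}

In both proofs $p^{-2a}=o(\sigma)$.

\begin{proof}[Proof of Theorem~\ref{THM:Above}]
Suppose that $p^a\|e\|\to0$ along a subsequence. Then $\|e\|_a\le p^a\|e\|+Cp^{a-s}\to0$. So $\theta$ is eventually interior to $B$ and is a critical point on $V_p$.

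By~\eqref{EQ:Mono}, $\|r(\theta)\|_{-a}\le C_1\delta=O(\sigma)$. By~\eqref{EQ:Stab}, $\|e\|_{-a}=O(\sigma)$, and hence $\|e\|^2\le\|e\|_a\|e\|_{-a}=o(\sigma)$. Thus~\eqref{EQ:Taylor} gives
\[
 r(\theta)=Ae-\sigma\eta+o(\sigma)\quad\text{in }H^{-a}.
\]
For a fixed trigonometric polynomial $h$, criticality gives
\[
 \langle r(\theta),Ah\rangle_{-a}=\langle r(\theta),(A-G'(\theta))h\rangle_{-a}=o(\sigma).
\]
Since $r(\theta)/\sigma$ is bounded, the estimate $\langle r(\theta),Ah\rangle_{-a}=o(\sigma)$ extends by density to each fixed $h\in H^{-a}$. Consequently
\[
 \langle r(\theta),\Gamma\rangle_{-a}=\langle r(\theta),\Gamma^\perp\rangle_{-a}+o(\sigma)=-\sigma\langle\eta,\Gamma^\perp\rangle_{-a}+o(\sigma).
\]
By ({\bf A-II}), $G''(\theta)[h_p,h_p]\to\Gamma$. By~\eqref{EQ:Taylor}, $\|G'(\theta)h_p\|_{-a}^2\le C(p^{-2a}+\|e\|^2)=o(\sigma)$. Now~\eqref{EQ:Hessian} yields
\[
 J''(\theta)[h_p,h_p]=-\sigma\langle\eta,\Gamma^\perp\rangle_{-a}+o(\sigma)<0,
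\]
which is impossible at a local minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Exact}]
The map $U(h,\mu)=(h,\td h+\mu)$ is an isomorphism of $H^{-a}\times H^{-a}$. Hence $\mathcal C=\{U(h,\mu):\mu\ge0\}$ is a closed convex cone, and $U(h_*,\mu_*)$ is the projection of $\eta$ onto it. For every $\theta$,
\[
 r(\theta)/\sigma=U\big(e/\sigma,\ e^2/(2\sigma)\big)-\eta .
\]
So $\|r(\theta)\|_{-a}/\sigma\ge\mathrm{dist}(\eta,\mathcal C)$. Minimizers exist because $J$ is coercive on $V_p$.

For the reverse inequality, fix real trigonometric polynomials $h,f$ and put $l=\lfloor p/2\rfloor$. For large $p$, the function
\[
 \theta=\theta^\circ+\sigma h+2\sqrt\sigma f\cos(lx_1)
\]
lies in $V_p$. It satisfies $\|e/\sigma-h\|_{-a}\le C(\sigma^{-1}p^{-s-a}+\sigma^{-1/2}p^{-a})\to0$. Also $e/\sqrt\sigma-2f\cos(lx_1)\to0$ in $L^2$. Hence $e^2/(2\sigma)-f^2-f^2\cos(2lx_1)\to0$ in $L^1$, and $e^2/(2\sigma)\to f^2$ in $H^{-a}$.

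The squares $f^2$ are $H^{-a}$-dense among nonnegative measures: mollify the measure and approximate its square root uniformly. Thus $\|r(\wh\theta_p)\|_{-a}/\sigma\to\mathrm{dist}(\eta,\mathcal C)$. In a Hilbert space, a minimizing sequence for the distance to a closed convex set converges to the projection. This proves the two almost sure limits.

Testing the second limit against $1$ gives $\|\wh\theta_p-\td\|^2/\sigma\to2\mu_*(\bbT^d)$. Comparison with $\theta^\circ$ gives $\|r(\wh\theta_p)\|_{-a}\le\sigma(Z+C)$. Applying $U^{-1}$, we get $\|\wh\theta_p-\td\|^2/\sigma\le C(1+Z)$, so the expectations converge.

Finally, let $\Gamma=(0,1)$, which is not in the range of $A$. If $\mu_*=0$, optimality in the direction $\mu=1$ gives $\langle\eta,\Gamma^\perp\rangle_{-a}\le0$. Hence $\bbP(\mu_*\ne0)\ge1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{THM:Lower}}
\label{SUBSEC:Lower}

Put $a_*=\min\{a,s\}$, so that $2a_*>s+b$. Fix $0<\iota<\min\{\alpha-d/2,\ 2a_*-s-b\}$. By a union bound, there is $C_0$ such that $|\xi_j|\le C_0t_j^\iota$ for all $j\ne0$ with probability at least $1/2$. For $M\ge1$, let $E_M$ be the event that this holds and $|\xi_0+M\nu|\le1$. Its probability is positive and independent of $\sigma$. On $E_M$ we have $\|\eta+M\nu\|_{-a}\le C$.

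We work on $E_M$. The constants $C$ below do not depend on $M$. We first take $M$ large and then let $\sigma\to0$. Set $K=(M/\sigma)^{1/(2a_*)}$, so that
\begin{equation}\label{EQ:K}
 K^{-2a}\le\sigma/M,\qquad K^{-2s}\le\sigma/M,\qquad\sigma K^{\zeta+\iota}=o(K^{-s-d/2}).
\end{equation}

\begin{lemma}\label{LMMA:Residual}
Let $\theta,\td\in\cD$ have $L^2$ norms at most $CK^{-s}$, and let $\td_j=0$ for $|j|<K$. If $J(\theta)\le J(0)$, then $z=\Lambda^{-2a}r(\theta)-M\sigma\nu$ satisfies $\|z\|_{\ell^1}\le C\sigma$.
\end{lemma}
\begin{proof}
Put $\wt r(\theta)=r(\theta)-M\sigma\nu$. By~\eqref{EQ:First} and~\eqref{EQ:K},
\[
 \|\wt r(0)\|_{-a}\le C(K^{-s-a}+K^{-2s}+\sigma)\le C\sigma.
\]
Expand $J(\theta)\le J(0)$ and use $\nu\perp g_1(0)$. This gives
\[
 \|\wt r(\theta)\|_{-a}^2\le\|\wt r(0)\|_{-a}^2-2M\sigma\,\nu\cdot Q(\theta)_0\le C\sigma^2+CM\sigma K^{-2s}\le C\sigma^2 .
\]
Finally, $\|z\|_{\ell^1}\le C\|z\|_a=C\|\wt r(\theta)\|_{-a}$.
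\end{proof}

Since $K^{-2s}=(\sigma/M)^{s/a_*}$, it suffices to bound the error below by $cK^{-s}$.

\begin{proof}[Proof of Theorem~\ref{THM:Lower} for {\rm({\bf E-I})}]
Choose $k=lv$ with $K\le|k|\le2K$. Put $\omega=Rt_k^{-s}/2$ and $\td=2\omega\cos(k\cdot x)$, so that $\|\td\|_s\le R$. Suppose that $\theta$ belongs to ({\bf E-I}) and $\|\theta-\td\|\le\omega/2$. Then $\|\theta\|\le2\omega$ and $|\theta_k|\ge\omega/2$.

Young's inequality gives $\|\Omega'\|_{\ell^\infty}\le C\omega$ and $\|\Omega''\|_{\ell^\infty}\le C\omega^2$. By~\eqref{EQ:First} and~\eqref{EQ:K},
\[
 |z_k|\le CK^{-2a}(\omega+\sigma K^{\zeta+\iota})\le C\sigma\omega .
\]
Lemma~\ref{LMMA:Residual} and~\eqref{EQ:Grad} now give, for small $\sigma$,
\[
 |\nabla J(\theta)_k-2M\sigma\kappa_k\theta_k|\le C\sigma\omega(1+M\omega)\le C\sigma\omega .
\]
Hence $\mathrm{Re}(\overline{\theta_k}\nabla J(\theta)_k)\ge|\theta_k|\sigma\omega(M\kappa_k-C)$. This is positive for large $M$, which contradicts the definition of ({\bf E-I}).
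\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Lower} for {\rm({\bf E-II})}]
We construct a box of Fourier coefficients that the iterates cannot leave. Put
\[
 \varrho=2\alpha-\iota>d,\qquad\phi_j=(1+|j|/K)^{-\varrho},\qquad[u]=\sup_j|u_j|/\phi_j .
\]
We have $\sum_j\phi_j\le CK^d$. If $j=j_1+j_2$, then one of $\phi_{j_1},\phi_{j_2}$ is at most $2^\varrho\phi_j$. Hence $[u*u']\le CK^d[u][u']$.

Let $\omega=c_1K^{-s-d/2}$. Define $\td_j=2\omega$ for $K\le|j|\le2K$ and $\td_j=0$ otherwise, with $c_1$ so small that $\|\td\|_s\le R$. Every $\theta$ with $[\theta]\le\omega$ has $\|\theta-\td\|\ge cK^{-s}$. So it suffices to show that one step of the iteration preserves the conditions
\begin{equation}\label{EQ:Box}
 [\theta]\le\omega,\qquad J(\theta)\le J(0).
\end{equation}

Assume~\eqref{EQ:Box}. Then $\|\theta\|\le CK^{-s}$ and $\|\theta\|_{\ell^1}\le C\omega K^d=o(1)$, so $\theta\in\cD$ and Lemma~\ref{LMMA:Residual} applies. Also $[\td]\le C\omega$. Summing the convolution inequality over the series gives
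\[
 [\Omega']\le C\omega,\qquad[\Omega'']+[Q(\theta)]+[Q(\td)]=o(\omega).
\]
For $|j|<K$ we have $\td_j=0$ and $\phi_j\ge2^{-\varrho}$. Thus~\eqref{EQ:K} gives, uniformly in these $j$,
\begin{equation}\label{EQ:Low}
 \overline{g_1(j)}\cdot z_j=t_j^{-2a}\big(|g_1(j)|^2\theta_j+o(\omega\phi_j)\big).
\end{equation}
For $|j|\ge K$, since $2a-\zeta-\iota\ge\varrho$,
\begin{equation}\label{EQ:High}
 |z_j|\le Ct_j^{-2a}(\omega+\sigma t_j^{\zeta+\iota})\le C\omega K^{-2a}(t_j/K)^{-\varrho}\le C\sigma\omega\phi_j .
\end{equation}

Next we split the sum $(\Omega'*z^\sharp)_j=\sum_i\Omega'_{j-i}|z_i|$. If $|i|\le K+|j|/2$, then $\phi_{j-i}\le3^\varrho\phi_j$, so these terms contribute at most $C\omega\phi_j\|z\|_{\ell^1}$. For the other $i$ we have $\phi_i\le2^\varrho\phi_j$, so by~\eqref{EQ:High} they contribute at most $C\sigma\omega\phi_j\|\Omega'\|_{\ell^1}$. Thus
\begin{equation}\label{EQ:Cross}
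 (\Omega'*z^\sharp)_j\le C\sigma\omega\phi_j .
\end{equation}

Define $\lambda_j=2M\sigma\kappa_j+\mathbf 1_{\{|j|<K\}}t_j^{-2a}|g_1(j)|^2$. Both $\kappa_j$ and $|g_1(j)|$ are bounded below. Inserting \eqref{EQ:Low}--\eqref{EQ:Cross} in~\eqref{EQ:Grad}, we obtain for large $M$ and small $\sigma$
\[
 |\nabla J(\theta)_j-\lambda_j\theta_j|\le\big(C/M+o(1)\big)\lambda_j\omega\phi_j\le\lambda_j\omega\phi_j\qquad\text{for all }j.
\]
The $\lambda_j$ are bounded, so $\gamma_j\lambda_j\le1$ if $\gamma_0$ is small. The next iterate $\theta^+$ therefore satisfies
\[
 |\theta_j^+|\le(1-\gamma_j\lambda_j)|\theta_j|+\gamma_j\lambda_j\omega\phi_j\le\omega\phi_j .
\]
The box $[\theta]\le\omega$ is convex, and $J''[h,h]\le C\|h\|^2$ on it by Lemma~\ref{LMMA:Volterra}. Hence
\[
 J(\theta^+)\le J(\theta)-\sum_j\gamma_j(1-C\gamma_j)|\nabla J(\theta)_j|^2\le J(\theta).
\]
This proves~\eqref{EQ:Box} for $\theta^+$.
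\end{proof}

\subsection{Proofs of Theorem~\ref{THM:Critical} and Proposition~\ref{PROP:Flat}}
\label{SUBSEC:Critical}

\begin{proof}[Proof of Theorem~\ref{THM:Critical}]
\emph{Upper bound.} Let $a<s$, and choose
\[
 p=\min\big\{\sigma^{-1/(s+b)},\ (\sigma\log(1/\sigma))^{-1/(2a)}\big\}.
\]
The condition $\eps\le c$ fails with probability at most $C\exp(-c\log^2(1/\sigma))$, and the error is bounded on $\cD$. Lemma~\ref{LMMA:Examples} and Theorem~\ref{THM:Below} give the upper bound in~\eqref{EQ:Main}. If $2a<s+b$, they give $\cE_\alpha^*\le C\sigma^{2s/(s+b)}$ with no logarithm. Such values of $\alpha>d/2$ exist because $s>b$.

\emph{Minimax lower bound.} We use Assouad's lemma \citep[Theorem 2.12]{Tsybakov09}. It states that if laws are indexed by $\{\pm1\}^n$ and neighboring laws have Kullback--Leibler divergence at most $1$, then every estimator has worst-case expected Hamming error at least $cn$.

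Let $K=\sigma^{-1/(s+b)}$. Consider the targets $c\sigma K^\zeta\sum_k\pm\cos(k\cdot x)$, where the sum takes one $k$ from each pair $\pm k$ with $K\le|k|\le2K$. For small $c$ they lie in the ball. By~\eqref{EQ:Sob}, $\|F(\theta)-F(\theta')\|\le C\|\theta-\theta'\|_{-\zeta}$ on the ball, so neighboring laws have divergence at most $Cc^2\le1$. The minimax risk is therefore at least a multiple of $\sigma^2K^{2\zeta+d}=\sigma^{2s/(s+b)}$.

\emph{Conclusion.} The minimax bound is the required lower bound when $2a\le s+b$. When $2a>s+b$, Theorem~\ref{THM:Lower} applies, because $\wh\theta_p$ belongs to ({\bf E-I}) for every $p$. It gives $\cE^*_\alpha\ge c\sigma^{s/\min\{a,s\}}$, whose exponent is strictly below $2s/(s+b)$. Finally, $2a\le s+b$ is equivalent to $\alpha\le\alpha^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:Flat}]
The squares of $\|P_p\eta\|_s$, $\|P_p\eta\|$ and $\|\eta-P_p\eta\|_{-a}$ have relative variance $O(p^{-d})$. With probability tending to one, these norms are therefore at most $Cp^{s+b}$, $Cp^b$ and $Cp^{b-a}$, respectively.

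Since $m=1$, the operator $G'(0)$ is invertible. By~\eqref{EQ:Sob}, $G$ is a diffeomorphism of $H^s$ near $0$. For small $c$ there is thus $\theta^\ddagger$ with
\[
 G(\theta^\ddagger)=G(\td)+\sigma P_p\eta,\qquad\|\theta^\ddagger\|_s\le CR,\qquad\|\theta^\ddagger-\td\|\le C\sigma p^b,
\]
where the last bound uses~\eqref{EQ:Sob} with $\tau=0$. The loss $J$ is unchanged if $(\td,\eta)$ is replaced by $(\theta^\ddagger,\eta-P_p\eta)$. For this pair, $\eps\le C\sigma p^{a+b}+p^{a-s}\to0$. The first bound in~\eqref{EQ:Compare}, which is deterministic, gives $\|\wh\theta_p-\theta^\ddagger\|\le C(p^{-s}+\sigma p^b)$.
\end{proof}

\section{On the applicability of the assumptions}
\label{SEC:Applic}

\begin{proof}[Proof of Lemma~\ref{LMMA:Examples}]
(i) At $\td=0$, the operator $A^*\Lambda^{-2a}A$ is the multiplier $|g_1(k)|^2t_k^{-2a}$, so ({\bf A-I}) holds. By~\eqref{EQ:Sob} and duality, passing to $\|\td\|_s\le R$ changes this operator by $O(R)$ in each of the required norms. A Neumann series gives ({\bf A-I}). Estimate~\eqref{EQ:Second} gives ({\bf A-II}). Since $G'(0)$ commutes with $P_p$, \eqref{EQ:First} gives
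\[
 \|P_p(G(\theta)-G(\theta'))\|\ge\big(\inf_k|g_1(k)|-C\rho_0\big)\|\theta-\theta'\|,
\]
which is ({\bf A-III}).

(ii) Here $A$ is multiplication by $f=\Phi'(\td)$. Smooth functions of $\td$ belong to $H^s$, so $f\in H^s$ and $|f|^{-2}\in H^s$.

The commutator of $\Lambda^{-2a}$ with a trigonometric polynomial gains $2a+1$ derivatives. By density and the product estimate, its commutator with $f$ is compact from $H^{\tau-a}$ to $H^{\tau+a}$ for $0\le\tau\le s-a$. So $A^*\Lambda^{-2a}A$ is a compact perturbation of the isomorphism $|f|^2\Lambda^{-2a}$. It is injective, because $\|fh\|_{-a}=0$ implies $h=|f|^{-2}f\cdot fh=0$. The Fredholm alternative gives ({\bf A-I}).

Assumption ({\bf A-II}) follows from $H^a\subset L^\infty$ and $L^1\subset H^{-a}$. Assumption ({\bf A-III}) follows from $\langle\Phi_1(\theta)-\Phi_1(\theta'),\theta-\theta'\rangle\ge c\|\theta-\theta'\|^2$.
\end{proof}

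\paragraph{Pointwise responses.} Let $G(\theta)=\Phi(\theta)$. If $\Phi$ is analytic near $0$ and $\Phi'(0)\neq0$, this is a Volterra model with $g_n=\Phi^{(n)}(0)/n!$. It is uniformly curved exactly when $\Phi'(0)$ and $\Phi''(0)$ are linearly independent.

At a general target, $h_p=\sqrt2\cos(\lfloor p/2\rfloor x_1)$ gives the curvature vector $\Gamma=\Phi''(\td)$. If $\Gamma=\Phi'(\td)h$, then $h=\Gamma\cdot\Phi'(\td)/|\Phi'(\td)|^2$ is continuous. So $\Gamma^\perp=0$ only if $\Phi''$ is parallel to $\Phi'$ at every value of $\td$.

\paragraph{Conductivity from interior currents.} Let $d\ge2$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Let $u_i$ be the periodic solution of
\[
 \nabla\cdot\big((1+\theta)(\mathbf e_i+\nabla u_i)\big)=0,
\]
and let $G(\theta)$ be the matrix whose columns are the currents $(1+\theta)(\mathbf e_i+\nabla u_i)$.

Let $\cP$ be the projection onto gradients, with symbol $\cP(k)=kk^{\mathsf T}/|k|^2$ and $\cP(0)=0$. The matrix $E$ with columns $\mathbf e_i+\nabla u_i$ satisfies $E=I-\cP(\theta E)$. Therefore
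\[
 G(\theta)=I+(1-\cP)\sum_{n\ge0}\theta(-\cP\theta)^nI .
\]
Up to sign, each symbol is an average of products of orthogonal projections, so $|g_n|\le\sqrt d$ in the Frobenius norm. Moreover,
\[
 g_1(k)=I-\cP(k),\qquad|g_1(k)|\ge\sqrt{d-1},\qquad g_2(k,-k)=-\cP(k).
\]
This is a curved Volterra model, with $v=\mathbf e_1$ and $\nu$ a positive multiple of $I/d-\mathbf e_1\mathbf e_1^{\mathsf T}$.

At $\td=0$, layered oscillations in the coordinate directions give curvature vectors with $\Gamma_i^\perp=I/d-\mathbf e_i\mathbf e_i^{\mathsf T}$. These are nonzero and sum to zero, so almost surely one of them has positive inner product with $\eta$. For this model and target, the conclusion of Theorem~\ref{THM:Above} thus holds with probability one.

\end{document}
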